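# ONLINE NONNEGATIVE MATRIX FACTORIZATION WHEN ALMOST ALL ENTRIES ARE OUTLIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many clean entries online Nonnegative Matrix Factorization (NMF) needs when all other entries carry adversarial nonnegative outliers. The clean entries lie at random, unknown locations. For incoherent data of dimension $F$ and rank $K$, with conditioning polynomial in $K$, we show that $K^{1+\epsilon}$ clean entries per sample suffice, up to logarithmic factors. After buffering $F^{O(1/\epsilon)}$ samples, our algorithm solves one semidefinite program of size $F^{O(1/\epsilon)}$ and then reconstructs the whole stream exactly. It needs no separability, no joint incoherence and no model for the outlier values. About $K$ clean entries are necessary even if their locations and the dictionary are known. We also show that statistical query algorithms require complexity $F^{\Omega(1/\epsilon)}$, which matches our exponent up to a constant factor.

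***Index Terms***— Online Learning, Nonnegative Matrix Factorization, Dense Outliers, Sum of Squares, Statistical Queries

## 1. INTRODUCTION

NMF learns a parts-based representation of nonnegative data [1]. Zhao and Tan [2] studied it for streams corrupted by additive *nonnegative* outliers, such as salt noise. Their aim was to learn the dictionary that the uncorrupted stream would have produced. Their convergence analysis, developed in [3], concerns the expected loss and does not relate the limit to the clean data. They also observed that their algorithm works well at an outlier density of 40%, and attributed this to dense error correction in robust PCA.

The theory of robust PCA has two limitations in this setting. First, it tolerates a majority of outliers only if their signs are random and symmetric [4, 5, 6], so it does not apply to a majority of nonnegative outliers. Second, it requires *joint* incoherence. For data made of $K$ disjoint parts with one part per sample, this forces $K\lesssim\sqrt F$, however long the stream is. For square matrices, there is planted clique evidence that such a restriction is unavoidable [7].

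In this paper, we overcome both limitations by using the two features specific to the model of [2]: the outliers have one sign, and the stream is long. We show that

(i) in polynomial time, the clean stream can be recovered exactly from about $K^{1+\epsilon}$ clean entries per sample, so the outlier density may tend to one and the rank may be $F^{0.99}$;

(ii) in quasi-polynomial time, $O(K\log^2T)$ clean entries per sample suffice for a stream of length $T$; and

(iii) the tradeoff between clean entries and computation is matched by a statistical query lower bound.

## 2. PROBLEM FORMULATION

### 2.1. Notations

Capital letters denote matrices and the corresponding lower-case letters denote their columns. We write $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_F$ for the Euclidean, maximum and Frobenius norms. The all-ones vector is $\mathbf 1$. The relation $\ge$ is entrywise, and $\succeq$ is the positive semidefinite order. Throughout, $F\ge2$, and $C$ is a sufficiently large absolute constant.

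At time $t\le T$ we observe

$$v_t=x_t+r_t,\qquad x_t=Wh_t\in[0,1]^F,\qquad r_t\ge0. \tag{1}$$

The dictionary $W\ge 0$ is $F\times K$ with known rank $K$, and $h_t\geq0$. The clean samples $x_t$ are fixed and need not follow any distribution. Let $P$ be the orthogonal projector onto the range of $W$. We clip the entries of $v_t$ at $1$, which preserves (1) and can only decrease $r_t$.

### 2.2. Cost Function

The cost in [2] is $\frac12\|v_t-Wh-r\|^2+\lambda\|r\|_1$ with $r\ge0$. After division by $\lambda$, its limit as $\lambda\downarrow0$ asks us to minimize $\|v_t-y\|_1$ over low-rank reconstructions $y\le v_t$. This is a form of underapproximation [8]. Given an incoherence parameter $\mu$, we apply it to the first $N$ samples:

$$\begin{aligned}\max\quad&\sum_{t\le N}\mathbf 1^\top y_t\\ \text{subject to}\quad&A^2=A,\quad \operatorname{tr}A=K,\quad A_{ii}\le \mu K/F,\\ &Ay_t=y_t,\quad 0\le y_t\le v_t .\end{aligned} \tag{2}$$

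Here $A$ is a symmetric $F\times F$ matrix of variables.

## 3. OPTIMIZATION ALGORITHMS

### 3.1. Batch Algorithm

Problem (2) is nonconvex, so we use a sum-of-squares relaxation [9, 10]. For polynomials $f,g$ in $A$ and a single $y_t$, write $f\sqsubseteq g$ if $g-f$ is a sum of terms of degree at most $20q$, each of which is either

- a polynomial multiple of an equality constraint of (2), or
- a square times a product (possibly empty) of inequality constraints of (2).

Only the variables $(A,y_t)$ may appear in these terms. We write $f\equiv g$ if terms of the first kind suffice.

Consider linear functionals $L$ on the span, over $t\le N$, of the polynomials of degree at most $20q$ in $(A,y_t)$. We call $L$ *feasible* if $L(1)=1$ and $L(f)\ge0$ whenever $0\sqsubseteq f$. The relaxation is

$$\max_{L\text{ feasible}}\ \sum_{t\le N}L(\mathbf 1^\top y_t). \tag{3}$$

This is a semidefinite program of size $NF^{O(q)}$. Its feasible set is compact, since the square of each variable is $\sqsubseteq 1$. As is customary, we treat such programs as solvable in time polynomial in their size. Exact recovery refers to an exact optimizer.

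### 3.2. Online Algorithm

> **Algorithm 1** Online removal of nonnegative outliers
>
> **Input:** $K,\mu,q,N$ and the stream $v_1,\dots,v_T$
>
> 1) Store $v_1,\dots,v_N$ and compute a maximizer $L$ of (3).
>
> 2) Output $\hat P=L(A)$ and $\hat x_t=L(y_t)$ for $t\le N$. Keep only a basis of the range of $\hat P$.
>
> 3) **For** $t=N+1$ to $T$, output
> $$\hat x_t=\arg\max\{\mathbf 1^\top y:\ y\in\operatorname{range}\hat P,\ y\le v_t\}. \tag{4}$$

For $N=F^{O(q)}$, steps 1 and 2 cost $F^{O(q)}$. When $\hat P=P$, step 3 stores $O(FK)$ numbers and solves one linear program in $K$ variables per sample.

### 3.3. Recovery Guarantee and Lower Bound

**Theorem 1.** *Let $q\ge1$ be an integer, $F^{Cq}\le N\le T$ and $\zeta\ge0$. Assume*

1. *$P_{ii}\le\mu K/F$ for all $i$.*
2. *$\Sigma:=\frac1{FN}\sum_{t\le N}x_tx_t^\top\succeq\gamma P$ for some $\gamma>0$.*
3. *$R_{it}\le\zeta$ on an unknown set $\Omega$, which contains each entry independently with probability $p$. The matrix $R\ge0$ is otherwise arbitrary and may depend on $X$ and $\Omega$.*

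*Suppose that*

$$pF\ \ge\ C\,\mu K\,(\mu K/\gamma)^{1/q}\log^2T. \tag{5}$$

*Then the following hold with probability at least $1-N^{-1/2}$, simultaneously for all such $R$.*

*(a) Every feasible $L$ satisfies*

$$\|L(A)-P\|_F^2+\frac1{FN}\sum_{t\le N}\|L(y_t)-x_t\|^2\le C\Big(\frac{\mu K}\gamma\Big)^2(\Gamma+4\zeta),$$

*where $\Gamma=\frac1{FN}\sum_{t\le N}\mathbf 1^\top(x_t-L(y_t))$. Every maximizer of (3) has $\Gamma\le0$.*

*(b) If $\zeta=0$, Algorithm 1 outputs $\hat P=P$ and $\hat x_t=x_t$ for every $t\le T$.*

By (b), any NMF algorithm run on our output returns exactly the dictionary it would learn from uncorrupted data. In particular, $W$ is recovered whenever it can be recovered from the clean data, for example in the separable case [11]. Part (a) also covers signed noise of magnitude $\zeta/2$, since we may add $\zeta/2$ to every observation.

Assumption 2 is a conditioning assumption. Suppose the first $N$ clean samples form a matrix with largest entry $1$, condition number $\tau$, and $\mu$-incoherent row and column spaces. Its largest singular value is at least $\sqrt{FN}/(\mu K)$, so we may take $\gamma=(\tau\mu K)^{-2}$.

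Now let $\mu=O(1)$ and $\gamma\ge(2K)^{-O(1)}$. Taking $q=O(1/\epsilon)$ reduces (5) to $pF\gtrsim K^{1+\epsilon}\log^2T$. Taking $q=O(\log 2K)$ reduces it to $pF\gtrsim K\log^2T$. The latter is the rate proved in [7] for matrix completion, where $\Omega$ is *known*, and it is within one logarithm of the optimal rate [12]. Fewer than $K$ clean entries cannot determine a generic sample.

The next theorem explains the cost $F^{O(q)}$. A statistical query algorithm [13] accesses an i.i.d. stream by adaptively choosing functions $\phi:\mathbb R^F\to[-1,1]$. For each one it receives $\mathbb E\phi(v)$, up to an adversarial error bounded by a given tolerance.

**Theorem 2.** *Let $k\ge1$ be an integer and assume*

$$C\max\{pF/K,\ k\log F\}\le\theta\le\sqrt{F/K}\,/C.$$

*There is a family of i.i.d. streams satisfying assumptions 1 and 3 with $\mu=8$ and $\zeta=0$, and with*

$$\tfrac1F\,\mathbb E\,xx^\top\succeq\gamma P,\qquad \gamma=(5\theta)^{-k}/(64K),$$

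*that has the following property. Every algorithm making at most $F^{k/10}$ queries of tolerance $F^{-k/10}$ outputs, on some member of the family, a matrix $\hat P$ with $\|\hat P-P\|_F>1/2$ with probability at least $2/3$.*

To compare the theorems, fix $0<a<1$ and take $K=\lfloor F^a\rfloor$, $\mu=8$ and $\gamma=K^{-2}$. This is the value of $\gamma$ for $K$ equal disjoint parts, each present in a $1/K$ fraction of the samples. For i.i.d. streams, the matrix Chernoff bound gives assumption 2 with $\gamma/2$. For $T$ polynomial in $N$, we obtain the following.

| Clean entries per sample | Cost of Algorithm 1 | Queries or inverse tolerance required |
|---|---|---|
| $K^{1+\epsilon}$, small fixed $\epsilon$ | $F^{O(1/\epsilon)}$ | $F^{\Omega(1/\epsilon)}$ |
| $K\log^5F$ | $F^{O(\log F/\log\log F)}$ | $F^{\Omega(\log F/\log\log F)}$ |

Both rows use $\theta=CpF/K$. The first takes $q=\lceil4/\epsilon\rceil$ and $k=\lfloor1/(2\epsilon)\rfloor$. The second takes $q$ and $k$ of order $\log F/\log\log F$.

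## 4. RECOVERY ANALYSIS

We prove Theorem 1. A feasible reconstruction can only undershoot the clean entries. We show that its total undershoot controls both its error and its loss in the objective. The main tool is the golfing scheme of Gross [14], which we run with the true projector $P$ and then with the *variable* projector $A$. Every error term of the second run vanishes at $A=P$, and this is what makes the recovery exact.

### 4.1. Setup

Put

$$\kappa=\mu K,\quad \alpha=\frac\kappa F,\quad m=3q,\quad J=\lceil2\log_2T\rceil,\quad p_0=\frac p{2J},\quad \rho=10^{-4}\Big(\frac\gamma\kappa\Big)^{1/(2q)}.$$

Since $\gamma\le1\le\kappa$, condition (5) gives

$$7J\alpha/p_0\le\rho^2\le10^{-8},\qquad \rho^{m-1/2}\le10^{-4}\gamma/\kappa. \tag{6}$$

It follows that $F\ge10^8$, that $J,\kappa,p_0^{-1},\rho^{-2}\le F$, and that $\gamma\ge F^{-q}$. Also $J\ge2m$. "With high probability" (w.h.p.) means with probability $1-F^{O(q)}/N$. All implied constants are absolute and independent of $C$.

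**Masks.** We may couple $\Omega$ with $2J$ independent Bernoulli$(p_0)$ sets, called masks, whose union lies in $\Omega$. Let $\Delta_{jt}$ be the diagonal matrix equal to $1/p_0$ on column $t$ of mask $j$ and zero elsewhere. Then $\Xi_{jt}=I-\Delta_{jt}$ has mean zero. W.h.p., for all $j$,

$$P\Delta_{jt}P\succeq\tfrac12P\quad(t\le T),\qquad \frac1N\sum_{t\le N}\Delta_{jt}\preceq2I. \tag{7}$$

The second claim follows from Chebyshev's inequality. The first follows from the matrix Chernoff bound [15]: if independent positive semidefinite $K\times K$ matrices have norm at most $\nu$ and their sum has mean $I$, then the sum has an eigenvalue below $1/2$ with probability at most $Ke^{-1/(8\nu)}$. We apply it on the range of $P$ with $\nu=\alpha/p_0$. From now on we assume (7).

**Errors and slacks.** We usually omit the index $t$. Put

$$G=A-P,\qquad d=y-x,\qquad a=(v-y)+(v-x).$$

The constraints of (2) give

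$$(I-A)d\equiv Gx,\qquad (I-P)d\equiv Gy=Gx+Gd, \tag{8}$$

$$\pm d_i\sqsubseteq a_i\sqsubseteq2,\qquad d_i^2\sqsubseteq(v_i-y_i)^2+(v_i-x_i)^2\sqsubseteq a_i. \tag{9}$$

For a feasible $L$, write $\langle f\rangle=\frac1{FN}\sum_{t\le N}L(f_t)$ and define

$$\ell=\max_j\langle\mathbf 1^\top\Delta_ja\rangle,\quad u=L\|G\|_F^2,\quad \delta=\langle\|d\|^2\rangle,\quad g=\|L(G)P\|_F.$$

By (9), any numerical vectors $w_t$ satisfy

$$|\langle d^\top\Delta_jw\rangle|\le\ell\max_t\|w_t\|_\infty. \tag{10}$$

**Certificates.** Nonnegative quadratic forms, univariate polynomials and binary forms are sums of squares. Cauchy–Schwarz holds for $\sqsubseteq$ by Lagrange's identity. Jensen's inequality for even powers also holds, by averaging the nonnegative binary form $b^{2s}-c^{2s}-2sc^{2s-1}(b-c)$ with $c$ the mean of $b$.

Write $A_i$ for row $i$ of $A$. Then $\|A_i\|^2\equiv A_{ii}$ and

$$2(\alpha\pm A_{il})\equiv(\alpha-A_{ii})+(\alpha-A_{ll})+\|A_i\pm A_l\|^2.$$

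Hence each $B\in\{A,P,G/2\}$ satisfies

$$\sum_lB_{il}^2\sqsubseteq\alpha,\qquad B_{il}^2\sqsubseteq\alpha^2. \tag{11}$$

All polynomials to which we apply the lemmas below have degree at most $4m$. Applying (11) to one factor at a time keeps their certificates within degree $4m+4\le20q$.

### 4.2. Moment and Averaging Bounds

**Lemma 3.** *Let $\Xi$ be one of the $\Xi_{jt}$, and let $w$ be a random vector of polynomials in $A$, independent of $\Xi$. For $B\in\{A,P,G/2\}$ and $1\le s\le J$, within the degree bound above,*

$$\mathbb E(B\Xi w)_i^{2s}\sqsubseteq\rho^{2s}\sum_l\frac{B_{il}^2}\alpha\,\mathbb Ew_l^{2s}.$$

*Proof.* Condition on $w$, and put $\pi_l=B_{il}^2/\alpha$ and $\nu=\alpha/p_0$. By Jensen's inequality we may replace $\Xi$ by its difference with an independent copy. The new diagonal entries are independent and symmetric, and their $2b$-th moments are at most $2p_0^{1-2b}$.

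Expand the power and group the $2s$ factors by equal indices. Only partitions into blocks of even sizes $2b_1,\dots,2b_j$ contribute. All terms are then squares, so we may drop the requirement that different blocks have different indices. By (11), such a partition contributes at most

$$\prod_{h=1}^j\Big(2\nu^{2b_h-1}\sum_l\pi_lw_l^{2b_h}\Big)\sqsubseteq2^j\nu^{2s-j}\sum_l\pi_lw_l^{2s}.$$

For this step we merge the factors two at a time, using $\sum_l\pi_l\sqsubseteq1$ and

$$0\sqsubseteq\sum_{l,l'}\pi_l\pi_{l'}(w_l^{2b}-w_{l'}^{2b})(w_l^{2b'}-w_{l'}^{2b'}).$$

There are at most $j^{2s}/j!\le e^js^{2s-j}$ partitions with $j\le s$ blocks. By (6),

$$\sum_{j=1}^s(2e)^j(s\nu)^{2s-j}\le(7s\nu)^s\le\rho^{2s}.\qquad∎$$

The next lemma uses the length of the stream. It holds uniformly in $L$, so $L$ may depend on the masks.

**Lemma 4.** *Let $f_1,\dots,f_N$ be independent random polynomials in $G$ of degree at most $4m$, with no constant or linear terms. Suppose each coefficient has second moment at most $F^{O(q)}$. Then w.h.p. every feasible $L$ satisfies $|\langle f-\mathbb Ef\rangle|\le\rho^mu$.*

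*Proof.* Write each monomial as a product $M_1M_2$ of nonconstant monomials whose degrees differ by at most one. Since $G_{il}^2\sqsubseteq4\alpha^2\le1$,

$$\pm M_1M_2\sqsubseteq\tfrac12(M_1^2+M_2^2)\sqsubseteq\|G\|_F^2.$$

So $|L(M_1M_2)|\le u$. There are $F^{O(q)}$ monomials, and $\rho^{-m}\le F^{O(q)}$. By Chebyshev's inequality, w.h.p. the absolute values of the coefficients of $\frac1N\sum_t(f_t-\mathbb Ef_t)$ sum to at most $\rho^m$. ∎

### 4.3. Golfing with the Variable Projector

**Lemma 5.** *Reserve $m$ masks. Let $z_t\in\mathbb R^F$ be a function of column $t$ of the other masks, with $\mathbb Ez_{it}^{4m}\le F^{O(q)}$. Suppose that for some $\beta\ge\rho$,*

$$\sum_i\mathbb E(Gz_t)_i^{2s}\sqsubseteq\beta^{2s}F\|G\|_F^2\qquad(1\le s\le m,\ t\le N).$$

*Then w.h.p. every feasible $L$ satisfies*

$$|\langle d^\top Gz\rangle|\le2\beta\rho^{-1/2}\big(\ell+5\rho^m(u+\delta)\big).$$

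*Proof.* Rescale $z$ so that $\beta=1$, and number the reserved masks $1,\dots,m$. Put $b_0=Gz$ and $b_k=A\Xi_kb_{k-1}$. Using $I=\Delta_k+\Xi_k$ and $d\equiv Ad+Gx$ repeatedly, we get

$$d^\top b_0\equiv\sum_{k=0}^{m-1}d^\top\Delta_{k+1}b_k+\sum_{k=0}^{m-1}(Gx)^\top\Xi_{k+1}b_k+d^\top b_m. \tag{12}$$

Sum Lemma 3 over $i$, and use (11) and the symmetry of $A$. Induction on $k$ gives

$$\sum_i\mathbb E\,b_{k,i}^{2s}\sqsubseteq\rho^{2sk}F\|G\|_F^2\qquad\big(s\le m,\ s(k+1)\le2m\big). \tag{13}$$

Each $b_{k,i}$ is a polynomial in $G$ of degree at most $k+1$ without constant term. The absolute values of its coefficients sum to at most $F(2F^2)^k\|z\|_\infty$. Hence Lemma 4 applies in each of the following three steps.

*First sum in (12).* Put $\lambda_k=\rho^{(k-1)/2}$ and $s=\lceil m/(k+1)\rceil$, so that $m\le s(k+1)\le2m$. The polynomials $1\pm b+b^{2s}$ are nonnegative. Together with (9), this gives

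$$\pm d_ib_{k,i}\sqsubseteq\lambda_ka_i\big(1+(b_{k,i}/\lambda_k)^{2s}\big)\sqsubseteq\lambda_ka_i+2\lambda_k(b_{k,i}/\lambda_k)^{2s}.$$

Let $f=\sum_i(\Delta_{k+1})_{ii}(b_{k,i}/\lambda_k)^{2s}$. Mask $k+1$ is independent of $b_k$, so (13) gives

$$\mathbb Ef\sqsubseteq\rho^{s(k+1)}F\|G\|_F^2\sqsubseteq\rho^mF\|G\|_F^2.$$

By Lemma 4, $\langle f\rangle\le2\rho^mu$. Since $\sum_k\lambda_k\le2\rho^{-1/2}$, the first sum contributes at most $2\rho^{-1/2}(\ell+4\rho^mu)$ in absolute value.

*Second sum.* It has mean zero and no terms of degree below two in $G$. By Lemma 4 it contributes at most $\rho^mu$.

*Last term.* We have $\pm d^\top b_m\sqsubseteq\frac12\rho^m(\|d\|^2+\rho^{-2m}\|b_m\|^2)$. By (13) and Lemma 4, this contributes at most $\frac12\rho^m(\delta+2u)$.

Adding the three bounds proves the lemma. ∎

**Lemma 6.** *W.h.p. every feasible $L$ satisfies*

$$u+\delta\le100(\kappa/\gamma)\rho^{-1/2}\ell. \tag{14}$$

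*In particular, $5\rho^m(u+\delta)\le\ell$ and $u+\delta\le F^{q+2}\ell$.*

*Proof.* By (7) and (8),

$$\|d\|^2\equiv\|Pd\|^2+\|Gy\|^2\sqsubseteq4d^\top\Delta_1d+4(Gy)^\top\Delta_1(Gy)+\|Gy\|^2.$$

Also $(Gy)_i^2\sqsubseteq F\|G_i\|^2$. Averaging and using (7) and (9), we obtain $\delta\le4\ell+9u$.

Next, $Gx=(A-I)x$, so (8) gives $d^\top Gx\equiv x^\top(I-A)x\equiv\|Gx\|^2$. Moreover, $\|GP\|_F^2\equiv K-\operatorname{tr}(AP)\equiv\frac12\|G\|_F^2$. By assumption 2,

$$\langle d^\top Gx\rangle=L\operatorname{tr}(G\Sigma G)\ge\gamma u/2.$$

Since $(Gx)_i^2\sqsubseteq F\|G_i\|^2\sqsubseteq4\kappa$, Lemma 5 applies with $z=x$ and $\beta=2\sqrt\kappa$. Therefore

$$u+\delta\le4\ell+10u\le4\ell+80(\kappa/\gamma)\rho^{-1/2}\big(\ell+5\rho^m(u+\delta)\big).$$

By (6), the coefficient of $u+\delta$ on the right is at most $0.04$. This proves (14). The other two claims follow from (6) and the bounds stated after it. ∎

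### 4.4. From the Clean Entries to All Entries

**Lemma 7.** *Fix a mask $j$ and deterministic vectors $c_t$ with $\|c_t\|_\infty\le1$. W.h.p. every feasible $L$ satisfies*

$$|\langle d^\top c\rangle-\langle d^\top\Delta_jc\rangle|\le\ell/5+F^{-7q}g.$$

*Proof.* Relabel the masks so that $j=1$. Put $w_0=c$, $w_k=P\Xi_kw_{k-1}$ for $k\le J$, and $z=\sum_{k=1}^J\Xi_kw_{k-1}$. Then

$$c=\sum_{k=1}^J\Delta_kw_{k-1}+(I-P)z+w_J. \tag{15}$$

Lemma 3 gives $\mathbb Ew_{k,i}^{2s}\le\rho^{2sk}$ for $s\le J$. By Markov's inequality with $s=J$, for each $t$ we have

$$\|w_k\|_\infty\le(2\rho)^k\qquad(1\le k\le J), \tag{16}$$

except with probability $FJT^{-4}$. In particular, $\|w_J\|\le\sqrt F\,T^{-2}$. By (8) and (15),

$$d^\top c-d^\top\Delta_1c\equiv\sum_{k=2}^Jd^\top\Delta_kw_{k-1}+d^\top Gz+z^\top Gx+d^\top w_J.$$

We bound the averages of these four terms.

*First term.* By (10) and (16), it contributes at most $0.01\ell$.

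*Second term.* Lemma 3 with $B=G/2$ gives

$$\sum_i\mathbb E(G\Xi_kw_{k-1})_i^{2s}\sqsubseteq(2\rho^k)^{2s}F\|G\|_F^2.$$

Jensen's inequality with weights $2^{-k}$ then gives the hypothesis of Lemma 5 with $\beta=4\rho$. Minkowski's inequality gives $\mathbb Ez_i^{4m}\le(2F)^{4m}$. Reserve masks $J+1,\dots,J+m$. By Lemmas 5 and 6, this term contributes at most $16\rho^{1/2}\ell\le0.16\ell$.

*Third term.* Since $x_t=Px_t$, it contributes at most $g\,\|\frac1{FN}\sum_tz_tx_t^\top\|_F$. The $z_t$ are independent with mean zero. By Chebyshev's inequality, this is at most $\frac12F^{-7q}g$ w.h.p.

*Fourth term.* Put $\bar d=L(d)$. By (7) and (9),

$$\|P\bar d\|\le\sqrt2\,\|\Delta_1^{1/2}P\bar d\|\le\sqrt2\,L(\mathbf 1^\top\Delta_1a)+\sqrt{2F}\,\|(I-P)\bar d\|.$$

By (8), $\|(I-P)\bar d\|\le\sqrt Fg+\frac12(u+L\|d\|^2)$. Since $w_J=Pw_J$, the term contributes at most $2FT^{-2}(\ell+g+u+\delta)$. By Lemma 6 and $T\ge F^{Cq}$, this is at most $0.01\ell+\frac12F^{-7q}g$. ∎

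### 4.5. Proof of Theorem 1

We first bound $g$. For each pair $(i,l)$, apply Lemma 7 with $c_t$ equal to $X_{lt}$ times column $i$ of $I-P$. By (8),

$$\langle d^\top c\rangle=(L(G)\Sigma)_{il}+\langle x_l(Gd)_i\rangle.$$

The last term has absolute value at most $u+\delta$. Using (10) and assumption 2, we obtain

$$\gamma g\le\|L(G)\Sigma\|_F\le F\,(2\ell+F^{-7q}g+u+\delta).$$

Lemma 6 and $\gamma\ge F^{-q}$ now give $g\le F^{6q}\ell$. Thus the error in Lemma 7 is at most $\ell/2$.

Next apply Lemma 7 with $c_t=\mathbf 1$ to every mask, and choose a mask $j$ that attains $\ell$. Since $d=-a+2r$, assumption 3 and (7) give $\langle\mathbf 1^\top\Delta_jd\rangle\le-\ell+4\zeta$. Hence

$$-\Gamma=\langle\mathbf 1^\top d\rangle\le-\ell/2+4\zeta.$$

Substituting in (14) gives $u+\delta\le C(\kappa/\gamma)^2(\Gamma+4\zeta)$. The inequality in (a) follows because $L(f)^2\le L(f^2)$. Evaluation at $A=P$, $y_t=x_t$ is feasible, so every maximizer has $\Gamma\le0$. This proves (a), and it proves (b) for $\hat P$ and for $t\le N$.

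Finally, let $t>N$ and $\zeta=0$. Let $y$ be feasible for (4). Then $d=y-x_t$ lies in the range of $P$ and is nonpositive on every mask. Put $\ell'=\max_j(-\mathbf 1^\top\Delta_{jt}d)$. By (7), $\|d\|\le\sqrt2\,\ell'$.

W.h.p., (16) holds with $c=\mathbf 1$ for every $t\le T$ and every cyclic ordering of the masks. Place the maximizing mask first. Then (15) gives

$$\mathbf 1^\top d\le-\ell'+\sum_{k\ge1}(2\rho)^k\ell'+\sqrt{2F}\,T^{-2}\ell'\le-\ell'/2.$$

This is negative unless $d=0$, so $x_t$ is the unique solution of (4).

We have used $F^{O(1)}$ high-probability events, each determined by the masks and the clean data. The total failure probability is $F^{O(q)}/N\le N^{-1/2}$. ∎

## 5. LOWER BOUND ANALYSIS

We prove Theorem 2. The outliers will hide one part of the dictionary from all moments of order at most $k$. Moment matching is a standard route to statistical query lower bounds [16, 17]. Here it must be achieved by only raising entries, while leaving a Bernoulli set untouched.

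### 5.1. Construction

Put $M=\lfloor F/4\rfloor$, $n=\lfloor F/(4K)\rfloor$ and $\pi=\theta/n$. The hypothesis forces $F$ to be large and gives

$$n\ge F/(8K),\qquad 4\theta^2\le n,\qquad np\le\theta/8,\qquad p\le\pi\le1/4.$$

Group the first $2M$ coordinates into pairs. Let $s\in\{0,\pm1\}^M$ have a support $S$ of size $n$. In each pair $i\in S$, the sign $s_i$ selects one coordinate. The first column of $W$ is the indicator of the selected coordinates.

The other columns are indicators of fixed disjoint $n$-sets outside the pairs, and their coefficients $h_2,\dots,h_K$ are independent fair bits. Coordinates outside the pairs are never corrupted. We have $P_{ii}\le1/n\le8K/F$.

Define a reference law $Q$, which does not depend on $s$, by letting each paired coordinate be independently $0$ with probability $\pi$ and $1$ otherwise. The *type* of a pair is its number of zeros. Let $B$ be the set of pairs of type one. For $i\in B$, let the sign $\sigma_i$ point to the coordinate equal to $1$. Given the types, these signs are independent and uniform.

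Let $E$ be the event that no pair in $S$ has type two and that $|B\cap S|\le4\theta$. Since $n\pi^2\le1/4$ and $\mathbb E|B\cap S|\le2\theta$, a Chernoff bound gives $Q(E)\ge1/2$. Put $\eta_0=\frac12(5\theta)^{-k}$ and $\chi_U=\prod_{i\in U}s_i\sigma_i$. Define

$$f_1=\eta_0\,1_E\sum_{U\subseteq B\cap S}\chi_U,\qquad f_0=1-\eta_0\,1_E\sum_{U\subseteq B\cap S,\ |U|\le k}\chi_U.$$

Then $f_1=\eta_01_E\prod_{i\in B\cap S}(1+s_i\sigma_i)\ge0$ and $\frac12\le f_0\le\frac32$. Their means under $Q$ are $\eta$ and $1-\eta$, where $\eta=\eta_0Q(E)$.

Draw $(h_1,v)$ so that the event $h_1=b$ carries the measure $f_b\,dQ$, and let $Q_s$ be the law of $v$. If $h_1=1$, every selected coordinate equals $1$. Thus $v\ge x=Wh$ always. The coordinates of $h$ are independent, so

$$\tfrac1F\,\mathbb Exx^\top\succeq\tfrac nF\,\eta(1-\eta)P\succeq\frac{(5\theta)^{-k}}{64K}P.$$

### 5.2. The Clean Set

For each value of $h_1$, we couple $v$ with a Bernoulli$(p)$ set $\Omega$, so that $\Omega$ is independent of $h$. We need $v_i=0$ for every paired coordinate $i\in\Omega$ with $x_i=0$. Outside the pairs in $S$, the zeros remain independent with rate $\pi\ge p$, so this can be arranged. On $S$, all the laws involved are invariant under permutations of the pairs, oriented by $s$. It therefore suffices to compare counts and then nest uniformly random patterns.

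Suppose $h_1=1$. Only the unselected coordinates matter, and the types have law $Q(\cdot\mid E)$. By Chernoff bounds, except with probability $e^{-\Omega(\theta)}$, at least $\theta/2$ unselected coordinates are zero and at most $\theta/2$ lie in $\Omega$.

Suppose $h_1=0$. Count the pairs in $S$ where the zeros occupy both coordinates, only the selected one, or only the unselected one. Form the same three counts for $\Omega$. Since $f_0=1$ outside $E$, the first count for the zeros stochastically dominates $\mathrm{Bin}(n,\pi^2)$. We couple it to be at least the first count for $\Omega$, which is $\mathrm{Bin}(n,p^2)$. The density $f_0/(1-\eta)$ is at most $3$. Hence, except with probability $e^{-\Omega(\theta)}$, the other two counts are at least $\theta/2$ for the zeros and at most $\theta/2$ for $\Omega$.

When these comparisons fail, reset $v$ to $x$ on $\Omega$. The resulting stream satisfies assumption 3 exactly. Its sample law $Q_s'$ is within total variation distance $e^{-\Omega(\theta)}\le F^{-k}$ of $Q_s$. These streams form our family.

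### 5.3. Indistinguishability

Fix a query $\phi$, and put

$$\hat\phi(U)=1_{\{U\subseteq B\}}\ \mathbb E_Q\Big[\phi\prod_{i\in U}\sigma_i\ \Big|\ \text{types}\Big].$$

Bessel's inequality gives $\sum_U\hat\phi(U)^2\le1$. The terms of degree at most $k$ cancel in $f_0+f_1-1$, so

$$\mathbb E_{Q_s}\phi-\mathbb E_Q\phi=\sum_{U\subseteq S,\ |U|>k}c_U\prod_{i\in U}s_i,\qquad c_U=\eta_0\,\mathbb E_Q[1_E\hat\phi(U)].$$

The number $c_U$ depends on $s$ only through $S$. By Cauchy–Schwarz, $c_U^2\le(2\pi)^{|U|}\mathbb E_Q\hat\phi(U)^2$.

Choose $s$ uniformly. Average first over its signs and then over $S$, using $\Pr(U\subseteq S)\le(n/M)^{|U|}$. Since $2\theta\le\sqrt M$,

$$\mathbb E_s\big(\mathbb E_{Q_s}\phi-\mathbb E_Q\phi\big)^2\le(2\theta/M)^{k+1}\le F^{-k/3}. \tag{17}$$

Run the algorithm with the answers $\mathbb E_Q\phi$. Its queries and output are then independent of $s$. By (17) and a union bound, all answers are within $\frac12F^{-k/10}$ of $\mathbb E_{Q_s}\phi$, except with probability $4F^{-k/30}$. In that case they are valid answers for $Q_s'$.

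If the selected sets of $s$ and $s'$ share $b$ coordinates, their projectors are at squared Frobenius distance $2-2(b/n)^2$. One matrix can be within $1/2$ of both only if $b\ge n/\sqrt2$. For fixed $s'$, this has probability $e^{-\Omega(n)}$ by Hoeffding's inequality. The success probability, averaged over $s$, is therefore at most $4F^{-k/30}+e^{-\Omega(n)}\le1/3$. ∎

## 6. COMPARISON AND DISCUSSIONS

### 6.1. Comparison to Other Algorithms

For outliers with arbitrary values on a random support, the guarantees for principal component pursuit need a density below $1/2$ and joint incoherence [4, 6, 7]. With symmetric random signs, [6, Theorem 2] allows the density to tend to one, but it needs at least of order $\sqrt{KF}$ clean entries per column. Theorem 1 replaces sign symmetry by nonnegativity. In its bound, the number of clean entries depends on $F$ only through the factor $\log^2T$. There is no conflict with the hardness result of [7], which concerns square matrices. The guarantees for nonnegative robust PCA in [18] are for rank one, and the sum-of-squares estimators in [19] treat symmetric oblivious outliers.

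Several of our tools come from earlier work. Our adversary is a real-valued analogue of the monotone adversary for semirandom graphs [20]. The closest algorithmic precedent is [21], where degree $O(1/\epsilon)$ certificates rule out unbalanced bicliques in random bipartite graphs, together with evidence that this degree is needed. Certifying high moments from polynomially many samples follows [22, 23], and projector variables are used for subspace recovery in [24, 25]. The new step is Lemma 5, which yields a bound with no additive error for an arbitrary incoherent subspace.

### 6.2. Discussions

We first return to the choice of $\lambda$, which [2] leaves open. Every feasible point of (2) defines a feasible $L$. Hence, under the hypotheses of Theorem 1(b), the clean data are the unique global optimum of (2). For noiseless data and incoherent subspaces, the limit $\lambda\downarrow0$ is therefore a correct choice at every density allowed by (5).

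Our results also have limits. Algorithm 1 has a large polynomial cost, and we make no claim that the multiplicative updates of [2] reach the same solution. The clean locations must be random, and (5) depends on the conditioning through $\gamma^{-1/q}$. Theorem 2 is unconditional, but it covers only statistical query algorithms and the range $p\lesssim\sqrt{K/F}$. We do not claim that Algorithm 1 belongs to that class, so for general algorithms the matching exponent is evidence of optimality rather than a proof.
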